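\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\SP}{(\mathcal{SP})}
\newcommand{\VP}[1]{(\mathcal{VP}_{#1})}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
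\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\wargmin}{wargmin}
\newcommand{\ewargmin}{\varepsilon\textrm{-}\wargmin}

\title{The Exact Size of a Vectorization Scheme for\\ Convex and Quasiconvex Set Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eichfelder, Quintana and Rockt\"aschel replace a set optimization problem by a multiobjective problem with $p$ slack vectors. For a convex feasible set $\Omega\subseteq\R^n$ and an objective mapping with a convex graph, they prove under regularity assumptions that $p=n+1$ recovers all weakly minimal solutions. We determine the best possible $p$ for every closed feasible set with at least two points and every ordering cone of dimension at least two. For cone-convex mappings, and also for explicitly cone-quasiconvex ones, it is the Helly number of $\Omega$ minus one. No regularity assumption is needed. In particular, the bound $n+1$ improves to the sharp bound $n$, and the sharp bound for $k$ integer and $l$ continuous variables is $2^k(l+1)-1$. We also find the best $p$ for cone-quasiconvex mappings and for approximate solutions. Finally, we show that for convex problems $p=n$ already yields every minimal solution that the scheme yields for any $p$.
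\end{abstract}

\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):}} 90C48, 90C29, 52A35, 90C11

\section{Introduction}\label{section:intro}

A set optimization problem asks for those points of a feasible set $\Omega\subseteq\R^n$ at which a mapping $F:\R^n\rightrightarrows\R^m$ takes a best possible value, where the values are compared by a set relation derived from an ordering cone $K$. Such models appear in robust multiobjective optimization, bilevel optimization and finance, see \cite{KTZ}. Solvers are much better developed for multiobjective problems. It is therefore useful to know when a set optimization problem has the same solutions as a multiobjective problem, and how large the latter has to be.

\paragraph{Literature Review.}
We work with the lower set less relation. For convex values, Jahn \cite{Jahn} related set optimization to a vector problem with infinitely many objectives, and Eichfelder and Rockt\"aschel \cite{ER} obtained finite approximations of it by selecting finitely many linear functionals. Polyhedral graphs were treated by L\"ohne and Schrage \cite{LS}.

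Our starting point is the scheme of Eichfelder, Quintana and Rockt\"aschel \cite{EQR}. Their problem $\VP{p}$ simultaneously minimizes $p$ slack vectors $y^1,\ldots,y^p\in F(x)$ over $x\in\Omega$. If, for some $p$, it yields all weakly minimal solutions of the set optimization problem, then the weakly minimal finite dimensional vectorization property (wFDVP) is said to hold. Their main theorem \cite[Theorem 4.16]{EQR} gives (wFDVP) with $p=n+1$, provided that $\Omega$ and $\gph F$ are convex, $\Omega\subseteq\Int\dom F$, and $F$ is locally bounded on $\Omega$. Its proof combines a coderivative optimality condition with Carath\'eodory's theorem. For finite $\Omega$, they obtain $p=|\Omega|-1$ \cite[Theorem 4.4]{EQR}. The scheme was later applied to robust multiobjective problems in \cite{EQ}, and exactness results for finite feasible sets, polytopal values and convex graphs were carried over to the scheme of \cite{ER} in \cite{EGQR}. We know of no bound below $n+1$ for convex graphs, and of no matching lower bound.

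Our tools come from combinatorial convexity. Helly's theorem has long been used to discard constraints in convex programming \cite{Levin} and criteria in multiobjective optimization \cite{EN}. Over a general set $\Omega$, the number $n+1$ is replaced by the Helly number $h(\Omega)$, see Hoffman \cite{Hoffman} and Averkov and Weismantel \cite{AW}. This number also bounds the size of optimality certificates in convex minimization over $\Omega$ \cite{BCCWW}. It is known that $h(\Omega)-1$ constraints determine the value of a linear program over $\Omega$, see \cite{Scarf} and \cite[Proposition 1.2]{AW}. There, the objective function supplies the remaining convex set. Our setting has no such distinguished set, and the direct Helly argument gives $p=h(\Omega)$. To save one more vector, we use the connectedness of the boundary of $F(\bar x)+K$ and the Fenchel--Bunt refinement of Carath\'eodory's theorem.

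\paragraph{Contributions.}
Let $\Omega$ be any closed set with at least two points. We obtain three kinds of results.
\begin{itemize}
\item \emph{Upper bounds.} If $F$ is explicitly $K$-quasiconvex and $h(\Omega)$ is finite, then (wFDVP) holds with $p=h(\Omega)-1$ (Theorem \ref{thm:upper}). This class contains all mappings with a convex graph, and also mappings for which $F(x)+K$ is not convex. We need no continuity, local boundedness or interiority condition. In the setting of \cite[Theorem 4.16]{EQR}, we get $p=\dim\Omega\leq n$. Mixed-integer feasible sets and finite unions of convex sets are covered as well.

\item \emph{Optimality.} For every such $\Omega$, every $m\geq2$ and every ordering cone, the smallest $p$ that works for all mappings of a class is as follows (Theorem \ref{thm:main}):
\begin{center}
\begin{tabular}{l|c|c}
 & weakly minimal & $\varepsilon$-weakly minimal, $\varepsilon>0$\\ \hline
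$K$-convex & $h(\Omega)-1$ & $\hat h(\Omega)$\\
explicitly $K$-quasiconvex & $h(\Omega)-1$ & $\hat h(\Omega)$\\
$K$-quasiconvex & $\hat h(\Omega)$ & $\hat h(\Omega)$
\end{tabular}
\end{center}
Here, $\hat h(\Omega):=\min\{h(\Omega),|\Omega|-1\}$. In particular, $n$ is the sharp bound under the hypotheses of \cite[Theorem 4.16]{EQR}.

\item \emph{Minimal solutions.} For convex $\Omega$ and $K$-convex $F$, the set of minimal solutions produced by $\VP{p}$ does not grow beyond $p=\dim\Omega$, and this value is again sharp (Theorem \ref{thm:minimal}).
\end{itemize}

\paragraph{Organization.}
Section \ref{section:prelims} collects definitions and known results. The upper bounds are proved in Section \ref{section:upper}, and the matching lower bounds in Section \ref{section:lower}. Section \ref{section:minimal} treats minimal solutions, and Section \ref{section:conclusions} lists two open questions.

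\section{Preliminaries}\label{section:prelims}

We write $\Int A$, $\cl A$, $\conv A$ and $|A|$ for the interior, closure, convex hull and cardinality of a set $A$, and $\dim A$ for the dimension of its affine hull. Norms and distances are Euclidean, $\B$ is the closed unit ball, and $[p]:=\{1,\ldots,p\}$ for $p\in\N=\{1,2,\ldots\}$. The following setup is in force throughout. It is that of \cite{EQR}, without the trivial case $|\Omega|=1$.

\begin{Assumption}\label{ass}
The set $\Omega\subseteq\R^n$ is closed and $d:=\dim\Omega\geq1$. The mapping $F:\R^n\rightrightarrows\R^m$ has nonempty compact values on $\Omega$. The cone $K\subseteq\R^m$ is closed, convex and pointed, and $e\in\Int K$.
\end{Assumption}

The dual cone $K^*$ has nonempty interior, and $v^\top y>0$ for $v\in\Int K^*$ and $y\in K\setminus\{0\}$. The set
$$B:=\{v\in K^*\mid v^\top e=1\}$$
is convex and compact. A vector $y$ lies in $K$ (in $\Int K$) if and only if $v^\top y\geq0$ (respectively, $v^\top y>0$) for all $v\in B$. We write $y\preceq_K y'$ if $y'-y\in K$, and $\Min(A,K)$ for the set of minimal elements of $A$ in this order. Compact sets have the domination property $A\subseteq\Min(A,K)+K$, see \cite[Theorem 3.2.9]{SNT}.

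The set optimization problem under study is
\begin{equation}\tag{$\mathcal{SP}$}
\min_x\;F(x)\quad\textup{s.t.}\quad x\in\Omega.
\end{equation}

\begin{Definition}[{\cite[Definition 2.4]{EQR}}]
Let $\varepsilon\geq0$. A point $\bar x\in\Omega$ is called
\begin{enumerate}
\item $\varepsilon$-weakly minimal if no $x\in\Omega$ satisfies $F(\bar x)-\varepsilon e\subseteq F(x)+\Int K$,
\item type-one minimal if $x\in\Omega$ and $F(\bar x)\subseteq F(x)+K$ imply $F(x)\subseteq F(\bar x)+K$,
\item type-two minimal if no $x\in\Omega$ satisfies $F(\bar x)\subseteq F(x)+(K\setminus\{0\})$.
\end{enumerate}
These points form the sets $\ewargmin\SP$, $\argmin^{\mathrm I}\SP$ and $\argmin^{\mathrm{II}}\SP$.
\end{Definition}

The vectorization scheme of \cite{EQR} consists of the problems
\begin{equation}\tag{$\mathcal{VP}_p$}
\min_{x,y^1,\ldots,y^p}\;(y^1,\ldots,y^p)\quad\textup{s.t.}\quad x\in\Omega,\;\; y^i\in F(x)\;\textrm{ for } i\in[p],
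\end{equation}
ordered by the cone $K^p$. Thus, a feasible point $(\bar x,\bar y^1,\ldots,\bar y^p)$ is $\varepsilon$-weakly minimal if there is no $x\in\Omega$ with $\bar y^i-\varepsilon e\in F(x)+\Int K$ for all $i$. It is minimal if there is no $x\in\Omega$ with $\bar y^i\in F(x)+K$ for all $i$ and $\bar y^j\in F(x)+(K\setminus\{0\})$ for some $j$. The $x$-components of these points form the sets $\ewargmin_x\VP{p}$ and $\argmin_x\VP{p}$. The prefix $\varepsilon$ is always dropped when $\varepsilon=0$.

\begin{Proposition}[{\cite[Propositions 3.1 and 3.2]{EQR}}]\label{prop:known}
The sets $\ewargmin_x\VP{p}$ and $\argmin_x\VP{p}$ increase with $p$. They are contained in $\ewargmin\SP$ and $\argmin^{\mathrm{II}}\SP$, respectively.
\end{Proposition}

The quantity that we want to bound is
$$p_\varepsilon(F):=\inf\{p\in\N\mid\ewargmin_x\VP{p}=\ewargmin\SP\}\in\N\cup\{+\infty\}.$$
By Proposition \ref{prop:known}, (wFDVP) holds with the value $p$ if and only if $p_0(F)\leq p$.

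Next come the convexity notions. The first two are standard \cite{Kuroiwa}, and for the third we refer to Popovici \cite{Popovici}.

\begin{Definition}
In each condition below, $x^1,x^2\in\conv\Omega$ and $\lambda\in(0,1)$ are arbitrary, and $x^\lambda:=\lambda x^1+(1-\lambda)x^2$. The mapping $F$ is
\begin{enumerate}
\item $K$-convex if $\lambda F(x^1)+(1-\lambda)F(x^2)\subseteq F(x^\lambda)+K$,
\item $K$-quasiconvex if $(F(x^1)+K)\cap(F(x^2)+K)\subseteq F(x^\lambda)+K$,
\item explicitly $K$-quasiconvex if it is $K$-quasiconvex and
\begin{equation}\label{eq:explicit}
(F(x^1)+K)\cap(F(x^2)+\Int K)\subseteq F(x^\lambda)+\Int K.
\end{equation}
\end{enumerate}
\end{Definition}

A mapping with a convex graph is $K$-convex. Writing $y=\lambda y+(1-\lambda)y$ shows that a $K$-convex mapping is explicitly $K$-quasiconvex. If $F$ is $K$-convex, then $F(x)+K$ is closed and convex for $x\in\Omega$. If $F$ is $K$-quasiconvex, then the sets
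\begin{equation}\label{eq:level}
L(y):=\{x\in\conv\Omega\mid y\in F(x)+\Int K\},\qquad y\in\R^m,
\end{equation}
are convex, because $y\in F(x)+\Int K$ means that $y-\tau e\in F(x)+K$ for all small $\tau>0$.

\begin{Example}
Let $K=\R^2_+$, and let $f:\R^n\times[0,1]\to\R$ be convex in the first argument and $1$-Lipschitz in the second. Put
$$F(x):=\{(f(x,s)+s,\,f(x,s)-s)\mid s\in[0,1]\},$$
and let $\pi$ be the projection of $\R$ onto $[0,1]$. A point $(\tau+s,\tau-s)$ lies in $F(x)+K$ if and only if $f(x,\pi(s))+|s-\pi(s)|\leq\tau$. It lies in $F(x)+\Int K$ if and only if the inequality is strict. Hence, $F$ is explicitly $K$-quasiconvex, although $F(x)+K$ is nonconvex whenever $f(x,\cdot)$ is.
\end{Example}

\begin{Definition}
The Helly number $h(\Omega)$ is the smallest $h\in\N$ such that every finite family of convex sets with no common point in $\Omega$ has a subfamily of at most $h$ sets with no common point in $\Omega$. If there is no such $h$, then $h(\Omega):=+\infty$. A tuple $(x^1,\ldots,x^q)\in\Omega^q$ with $q\geq2$ is $\Omega$-independent if
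$$\Omega\cap\bigcap_{i=1}^q\conv\{x^j\mid j\neq i\}=\emptyset.$$
\end{Definition}

The next lemma is Hoffman's characterization \cite{Hoffman}. We include its short proof.

\begin{Lemma}\label{lem:hoffman}
For $q\geq2$, an $\Omega$-independent $q$-tuple exists if and only if $q\leq h(\Omega)$. In particular, $h(\Omega)\geq d+1$.
\end{Lemma}
\begin{proof}
Any $q-1$ of the convex hulls in the definition contain one of the points $x^j$. Thus, an independent $q$-tuple gives $h(\Omega)\geq q$. Conversely, let $q\leq h(\Omega)$. Then, there is an inclusion-minimal family of convex sets $C_1,\ldots,C_r$ with no common point in $\Omega$ and with $r\geq q$. Choose $x^i\in\Omega\cap\bigcap_{j\neq i}C_j$. For $i\in[q]$, the set $\conv\{x^j\mid j\in[q]\setminus\{i\}\}$ lies in $C_i$ and in every $C_k$ with $k>q$. Hence, $(x^1,\ldots,x^q)$ is independent. Finally, $d+1$ affinely independent points of $\Omega$ are $\Omega$-independent, since the facets of a simplex have no common point.
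\end{proof}

We use Carath\'eodory's theorem in the form that each point of $\conv A$ is a convex combination of affinely independent points of $A$. The Fenchel--Bunt theorem states that, for a connected set $A\subseteq\R^d$, each point of $\conv A$ is a convex combination of at most $d$ points of $A$. Both can be found in \cite[Theorem 2.29]{RW}. We close the section with a standard consequence. A family $(A_t)_{t\in T}$ indexed by a metric space is called upper semicontinuous if $\{t\mid A_t\subseteq U\}$ is open for every open set $U$.

\begin{Lemma}\label{lem:bunt}
Let $T$ be a connected metric space, and let $(A_t)_{t\in T}$ be an upper semicontinuous family of nonempty convex subsets of $\R^d$ with union $A$. Then, each point of $\conv A$ is a convex combination of at most $d$ points of $A$.
\end{Lemma}
\begin{proof}
Let $U_1,U_2$ be open sets that cover $A$ and satisfy $A\cap U_1\cap U_2=\emptyset$. Each $A_t$ is nonempty and connected, so it lies in exactly one of them. The open sets $\{t\mid A_t\subseteq U_k\}$, $k=1,2$, therefore partition $T$, and one of them is empty. Thus, $A$ is connected and the Fenchel--Bunt theorem applies.
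\end{proof}

\section{Finite Dimensional Vectorization}\label{section:upper}

This section bounds $p_\varepsilon(F)$ from above. Weak minimality of $\bar x$ says that the sets $L(y)$, $y\in F(\bar x)$, have no common point in $\Omega$, and we look for a small subfamily with the same property. The family is usually infinite, and its members need not be closed or bounded. The following notion records what is available instead.

\begin{Definition}
A family $(C_t)_{t\in T}$ of convex subsets of $\R^n$ is admissible if $T$ is a nonempty compact metric space and $\{t\in T\mid x\in C_t\}$ is open for every $x\in\Omega$.
\end{Definition}

When we speak of $p$ members of a family, repetitions are allowed. The first lemma is a variant of the classical reduction in semi-infinite programming \cite{Levin}. The passage to convex hulls of finitely many points is a standard device, used for instance in the proof of \cite[Proposition 1.2]{AW}.

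\begin{Lemma}\label{lem:finite}
Let $(C_t)_{t\in T}$ be admissible.
\begin{enumerate}
\item\label{item:witness} If any $p$ members have a common point in $\Omega$, then there is a finite set $Z\subseteq\Omega$ such that any $p$ members have a common point in $Z$.
\item\label{item:helly} If $h(\Omega)<+\infty$ and the family has no common point in $\Omega$, then some $h(\Omega)$ members have no common point in $\Omega$.
\end{enumerate}
\end{Lemma}
\begin{proof}
\ref{item:witness} The open sets $\{t\in T\mid x\in C_t\}^p$, $x\in\Omega$, cover the compact space $T^p$. A finite subcover provides $Z$.

\ref{item:helly} Suppose not, and take $Z$ from \ref{item:witness} with $p=h(\Omega)$. There are only finitely many distinct sets $\conv(Z\cap C_t)$, and any $h(\Omega)$ of them have a common point in $\Omega$. Hence, all of them do. This is a contradiction, since $\conv(Z\cap C_t)\subseteq C_t$.
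\end{proof}

The next lemma is the key step. It gives conditions under which one member can be saved.

\begin{Lemma}\label{lem:key}
Let $h:=h(\Omega)<+\infty$, and let $(C_t)_{t\in T}$ be an admissible family with no common point in $\Omega$. Suppose that $T$ is connected and that some $\bar x\in\Omega$ satisfies
\begin{equation}\label{eq:anchor}
\forall\;t\in T:\quad\bar x\notin C_t\quad\textrm{and}\quad C_t\cup\{\bar x\}\textrm{ is convex}.
\end{equation}
Then, some $h-1$ members have no common point in $\Omega$.
\end{Lemma}
\begin{proof}
After a translation, and after intersecting all sets with the affine hull of $\Omega$, we may assume that $\bar x=0$ and $n=d$. Suppose that any $h-1$ members have a common point in $\Omega$. By Lemma \ref{lem:finite} \ref{item:helly}, there are $t_1,\ldots,t_h\in T$ with $\Omega\cap\bigcap_{i=1}^hC_{t_i}=\emptyset$. Choose
$$x^i\in\Omega\cap\bigcap_{j\neq i}C_{t_j},\qquad i\in[h].$$

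We first show that these points are the vertices of a simplex around the origin. By Lemma \ref{lem:hoffman}, the tuple $(0,x^1,\ldots,x^h)$ is not $\Omega$-independent. Hence, there is $w\in\Omega\cap\conv\{x^1,\ldots,x^h\}$ with
$$\forall\;i\in[h]:\quad w\in\conv\big(\{0\}\cup\{x^j\mid j\neq i\}\big)\subseteq C_{t_i}\cup\{0\},$$
where the inclusion follows from \eqref{eq:anchor}. The choice of the $t_i$ forces $w=0$. By Carath\'eodory's theorem, $0$ is a convex combination of affinely independent points among $x^1,\ldots,x^h$. No index $i$ can be omitted or have weight zero, since this would give $0\in C_{t_i}$. Thus, $x^1,\ldots,x^h$ are affinely independent and
\begin{equation}\label{eq:simplex}
\sum_{j=1}^h\lambda_jx^j=0\qquad\textrm{for some }\lambda_1,\ldots,\lambda_h>0.
\end{equation}
As $h\geq d+1$, it follows that $h=d+1$ and that the points $x^j$ span $\R^d$.

We now use the connectedness of $T$ to exclude this configuration. By Lemma \ref{lem:finite} \ref{item:witness}, there is a finite set $Z\subseteq\Omega$ in which any $d$ members have a common point. We enlarge $Z$ so that it contains $x^1,\ldots,x^h$, and define
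$$A_t:=\{a\in\R^d\mid\forall\;z\in Z\cap C_t:\;a^\top z<0\},\qquad A:=\bigcup_{t\in T}A_t.$$
Each $A_t$ is convex. It is nonempty by strict separation, because $0\notin\conv(Z\cap C_t)$. Since $Z$ is finite and the family is admissible, all $s$ near a given $t$ satisfy $Z\cap C_t\subseteq Z\cap C_s$, and hence $A_s\subseteq A_t$. Therefore, $(A_t)_{t\in T}$ is upper semicontinuous.

Pick $a^i\in A_{t_i}$ for $i\in[h]$, so that $(a^i)^\top x^j<0$ for $j\neq i$. We claim that $0\in\conv\{a^1,\ldots,a^h\}$. If not, there is $u\in\R^d$ with $(a^i)^\top u>0$ for all $i$. Write $u=\sum_j\mu_jx^j$. After subtracting the multiple $\min_j(\mu_j/\lambda_j)$ of \eqref{eq:simplex}, we may assume that all $\mu_j\geq0$ and that $\mu_i=0$ for some $i$. For this index we get $(a^i)^\top u\leq0$, a contradiction.

Thus, $0\in\conv A$. By Lemma \ref{lem:bunt}, $0$ is a convex combination of points $b^k\in A_{s_k}$, $k\in[d]$. The sets $C_{s_1},\ldots,C_{s_d}$ have a common point $z\in Z$. Then, $(b^k)^\top z<0$ for every $k\in[d]$, which is impossible.
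\end{proof}

We can now prove the upper bounds. Recall that $\hat h(\Omega)=\min\{h(\Omega),|\Omega|-1\}$.

\begin{Theorem}\label{thm:upper}
The following statements hold:
\begin{enumerate}
\item\label{item:upper1} If $F$ is explicitly $K$-quasiconvex, then $p_0(F)\leq h(\Omega)-1$.
\item\label{item:upper2} If $F$ is $K$-quasiconvex, then $p_\varepsilon(F)\leq\hat h(\Omega)$ for every $\varepsilon\geq0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
By Proposition \ref{prop:known}, only the inclusion of $\ewargmin\SP$ in $\ewargmin_x\VP{p}$ has to be shown. Infinite bounds need no proof.

\ref{item:upper1} Let $p:=h(\Omega)-1$ and $\bar x\in\wargmin\SP$. Consider the continuous functional of Gerstewitz--Tammer type
$$\psi(y):=\min_{s\in F(\bar x)}\max_{v\in B}v^\top(s-y).$$
It satisfies $\psi(y+\tau e)=\psi(y)-\tau$ for $\tau\in\R$, as well as
$$\psi(y)\leq0\iff y\in F(\bar x)+K,\qquad\psi(y)<0\iff y\in F(\bar x)+\Int K.$$
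The set $T:=\{y+\psi(y)e\mid y\in\conv F(\bar x)\}$ is compact and connected, and $\psi$ vanishes on it. The family $(L(t))_{t\in T}$ from \eqref{eq:level} is admissible, since the sets $F(x)+\Int K$ are open. For $t\in T$, the equality $\psi(t)=0$ gives $\bar x\notin L(t)$ and $t\in F(\bar x)+K$. By \eqref{eq:explicit}, the set $L(t)\cup\{\bar x\}$ is then convex. Thus, \eqref{eq:anchor} holds.

Suppose that some $x\in\Omega$ lies in $L(t)$ for all $t\in T$. Every $y\in F(\bar x)$ has $\psi(y)\leq0$, and so
$$y\in\big(y+\psi(y)e\big)+K\subseteq F(x)+\Int K.$$
This contradicts the weak minimality of $\bar x$. Lemma \ref{lem:key} therefore provides $t^1,\ldots,t^p\in T$ with $\Omega\cap\bigcap_iL(t^i)=\emptyset$. Choose $\bar y^i\in F(\bar x)$ with $\bar y^i\preceq_Kt^i$. Then, $L(\bar y^i)\subseteq L(t^i)$, so $(\bar x,\bar y^1,\ldots,\bar y^p)$ is weakly minimal for $\VP{p}$.

\ref{item:upper2} Let $\bar x\in\ewargmin\SP$. The family $(L(y-\varepsilon e))_{y\in F(\bar x)}$ is admissible and has no common point in $\Omega$. Hence, Lemma \ref{lem:finite} \ref{item:helly} gives $p_\varepsilon(F)\leq h(\Omega)$. For finite $\Omega$, we argue as in \cite[Theorem 4.4]{EQR}. For each $x\in\Omega\setminus\{\bar x\}$, choose $\bar y^x\in F(\bar x)$ with $x\notin L(\bar y^x-\varepsilon e)$. By the domination property we may take $\bar y^x\in\Min(F(\bar x),K)$, and then also $\bar x\notin L(\bar y^x-\varepsilon e)$. These vectors show that $p_\varepsilon(F)\leq|\Omega|-1$.
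\end{proof}

\begin{Corollary}\label{cor:cases}
Let $F$ be explicitly $K$-quasiconvex. Then, $\SP$ satisfies \textup{(wFDVP)} with
\begin{enumerate}
\item $p=\dim\Omega\leq n$, if $\Omega$ is convex,
\item $p=2^k(l+1)-1$, if $\Omega=C\cap(\Z^k\times\R^l)$ for a convex set $C$,
\item $p=\sum_{j=1}^r(\dim\Omega_j+1)-1$, if $\Omega$ is the union of nonempty convex sets $\Omega_1,\ldots,\Omega_r$.
\end{enumerate}
\end{Corollary}
\begin{proof}
For convex $\Omega$, Helly's theorem gives $h(\Omega)=\dim\Omega+1$. By \cite[Theorem 1.1]{AW}, we have $h(\Z^k\times\R^l)=2^k(l+1)$. Intersecting all members of a family with $C$ shows that $h(C\cap M)\leq h(M)$. Joining the subfamilies obtained for the individual sets $\Omega_j$ shows that $h(\bigcup_j\Omega_j)\leq\sum_jh(\Omega_j)$. Now apply Theorem \ref{thm:upper} \ref{item:upper1}.
\end{proof}

Part (i) has weaker hypotheses and a stronger conclusion than \cite[Theorem 4.16]{EQR}. Lemma \ref{lem:key} also applies to the scheme of \cite{ER,EGQR}, whose objectives are the functions
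\begin{equation}\label{eq:phi}
\varphi_v(x):=\min_{y\in F(x)}v^\top y,\qquad x\in\Omega,\;v\in K^*.
\end{equation}
For fixed $x\in\Omega$, the value $\varphi_v(x)$ is continuous in $v$, because $F(x)$ is compact.

\begin{Corollary}
Let $F$ be $K$-convex and $p:=h(\Omega)-1<+\infty$. A point $\bar x\in\Omega$ is weakly minimal for $\SP$ if and only if there are $v^1,\ldots,v^p\in B$ such that no $x\in\Omega$ satisfies $\varphi_{v^i}(x)<\varphi_{v^i}(\bar x)$ for all $i\in[p]$.
\end{Corollary}
\begin{proof}
For $v\in B$, put $C_v:=\{x\in\conv\Omega\mid\exists\;y\in F(x):v^\top y<\varphi_v(\bar x)\}$. By $K$-convexity and the continuity just noted, this family is admissible and satisfies \eqref{eq:anchor}. Let $x\in\Omega$. If $F(\bar x)\subseteq F(x)+\Int K$, then $x\in C_v$ for all $v\in B$. Otherwise, we can separate some $\bar y\in F(\bar x)$ from the open convex set $F(x)+\Int K$. This gives $v\in B$ with $\varphi_v(\bar x)\leq v^\top\bar y\leq\varphi_v(x)$, so $x\notin C_v$. Hence, $\bar x$ is weakly minimal if and only if the family has no common point in $\Omega$. Since $B$ is connected, Lemma \ref{lem:key} yields the claim.
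\end{proof}

\section{The Optimal Number of Slack Vectors}\label{section:lower}

We now show that neither bound in Theorem \ref{thm:upper} can be lowered for any feasible set. The first lemma turns a system of $q$ inequalities, none of which can be dropped, into a set optimization problem that needs $q$ slack vectors. The idea is to let each inequality act on its own small cap of a ball.

\begin{Lemma}\label{lem:realize}
Let $m\geq2$, $q\geq2$ and $\varepsilon\geq0$. Let $\bar x,x^1,\ldots,x^q\in\Omega$ satisfy $\bar x\notin\conv\{x^1,\ldots,x^q\}$, and let $g_1,\ldots,g_q:\R^n\to\R$ be continuous functions with
\begin{equation}\label{eq:system}
g_i(x^j)<0\;\textrm{ for }i\neq j,\qquad\max_{i\in[q]}g_i(x)\geq0\;\textrm{ for }x\in\Omega.
\end{equation}
If $\varepsilon=0$, suppose also that $g_i(\bar x)\leq0$ for all $i$. Then, there is a mapping $F$ satisfying Assumption \ref{ass} with the following properties:
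\begin{enumerate}
\item\label{item:r1} $\bar x\in\ewargmin_x\VP{q}\setminus\ewargmin_x\VP{q-1}$. In particular, $p_\varepsilon(F)\geq q$.
\item\label{item:r2} If all $g_i$ are convex (quasiconvex), then $F$ is $K$-convex ($K$-quasiconvex). If they are convex and $\Omega$ is bounded, then $\gph F$ is convex and compact, and $\Omega\subseteq\Int\dom F$.
\item\label{item:r3} If $\varepsilon=0$ and $\bar x$ is the only point of $\Omega$ with $\max_ig_i\leq0$, then $\bar x\in\argmin_x\VP{q}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By strict separation, there is an affine function $g_0$ with $g_0(\bar x)=0$ and $g_0(x^j)<-\varepsilon$ for $j\in[q]$. Since $m\geq2$, there are distinct unit vectors $v^1,\ldots,v^q\in\Int K^*$. For $\eta>0$ and $i\in[q]$, put
$$c_i(x):=-1-\varepsilon(v^i)^\top e+\eta g_i(x),\qquad H_i:=\{b\in\B\mid(v^i)^\top b\leq-1+\eta g_i(x^i)\}.$$
Every $b\in H_i$ satisfies $\|b+v^i\|^2\leq2\eta g_i(x^i)$. We can thus fix $\eta$ so small that the caps $H_i$ are pairwise disjoint and that $c_i(\bar x)\leq-1$ for all $i$. Define
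$$E(x):=\{y\in\B+g_0(x)e+K\mid\forall\;i\in[q]:\;(v^i)^\top y\geq c_i(x)\}.$$
This set contains $\tau e$ for large $\tau$, and $E(x)+K=E(x)$.

To obtain compact values, we truncate $E$. Choose $\kappa>0$ with $(v^i)^\top k\geq\kappa\|k\|$ for all $k\in K$ and $i\in[q]$, and let
$$\rho_0(x):=\kappa^{-1}\max_{i\in[q]}\big|c_i(x)+1-g_0(x)(v^i)^\top e\big|.$$
If $\Omega$ is unbounded, put $U:=\R^n$ and $\rho:=\rho_0$. Otherwise, let $U$ be a closed ball with $\Omega\subseteq\Int U$, and let $\rho$ be the constant $\max_U\rho_0$. Set $F(x):=\emptyset$ for $x\notin U$, and for $x\in U$ set
$$F(x):=\{y\in\B+g_0(x)e+(K\cap\rho(x)\B)\mid\forall\;i\in[q]:\;(v^i)^\top y\geq c_i(x)\}.$$
This is a compact subset of $E(x)$. Consider a point $b+g_0(x)e+k\in E(x)$ with $b\in\B$, $k\in K$ and $\|k\|>\rho(x)$. Replacing $k$ by $\rho(x)k/\|k\|$ gives a $\preceq_K$-smaller point $y'$ with
$$(v^i)^\top y'\geq-1+g_0(x)(v^i)^\top e+\kappa\rho(x)\geq c_i(x),\qquad i\in[q].$$
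Hence, $y'\in F(x)$. We conclude that $F(x)+K=E(x)$ for $x\in U$, and in particular $F(x)\neq\emptyset$ there. Note also that $\B\subseteq F(\bar x)\subseteq\B+K$.

\ref{item:r1} Suppose that $x\in\Omega$ and $-v^i-\varepsilon e\in F(x)+\Int K$. Multiplication by $v^i$ gives $-1-\varepsilon(v^i)^\top e>c_i(x)$, that is, $g_i(x)<0$. By \eqref{eq:system}, this cannot hold for all $i$. Thus, $(\bar x,-v^1,\ldots,-v^q)$ is $\varepsilon$-weakly minimal for $\VP{q}$.

Now let $\bar y^1,\ldots,\bar y^{q-1}\in F(\bar x)$ be arbitrary, and choose $b^k\in\B$ with $b^k\preceq_K\bar y^k$. One of the $q$ disjoint caps, say $H_j$, contains none of the points $b^k$. Then, for all $i\in[q]$ and $k\in[q-1]$,
$$(v^i)^\top(b^k-\varepsilon e)-c_i(x^j)=(v^i)^\top b^k+1-\eta g_i(x^j)>0.$$
For $i\neq j$ this follows from \eqref{eq:system}, and for $i=j$ from $b^k\notin H_j$. Since also $g_0(x^j)<-\varepsilon$, we have $b^k-(\varepsilon+\tau)e\in E(x^j)$ for small $\tau>0$. Hence, $\bar y^k-\varepsilon e\in F(x^j)+\Int K$ for all $k$. This shows that $\bar x\notin\ewargmin_x\VP{q-1}$.

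\ref{item:r2} Recall that $g_0$ is affine and $\conv\Omega\subseteq U$. If the $g_i$ are quasiconvex, then $\{x\mid y\in E(x)\}$ is convex for every $y$, so $F$ is $K$-quasiconvex. If they are convex, then $\gph E$ is convex, so $F$ is $K$-convex. If in addition $\Omega$ is bounded, then $U$ is a ball and $\rho$ is constant, so $\gph F$ is convex and compact.

\ref{item:r3} Let $x\in\Omega$ and $y^i\in F(x)$ satisfy $y^i\preceq_K-v^i$ for all $i$. Then, $c_i(x)\leq-1$, that is, $g_i(x)\leq0$ for all $i$. Hence, $x=\bar x$ and $(v^i)^\top y^i\geq-1$. As $v^i\in\Int K^*$, this forces $y^i=-v^i$. Thus, $(\bar x,-v^1,\ldots,-v^q)$ is minimal for $\VP{q}$.
\end{proof}

The next two lemmata supply the data for Lemma \ref{lem:realize}. We define the margin of an $\Omega$-independent tuple as
$$\delta_0:=\min_{x\in\Omega}\;\max_i\;\dist\big(x,\conv\{x^j\mid j\neq i\}\big).$$
The minimum is attained, since $\Omega$ is closed and the function is continuous and coercive. Hence, $\delta_0>0$.

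\begin{Lemma}\label{lem:data1}
Let $2\leq q\leq h(\Omega)-1$. Then, there are $\bar x,x^1,\ldots,x^q\in\Omega$ and convex functions $g_1,\ldots,g_q:\R^n\to\R$ such that \eqref{eq:system} holds, $\bar x\notin\conv\{x^1,\ldots,x^q\}$, and
$$\{x\in\Omega\mid\max_ig_i(x)\leq0\}=\{\bar x\}.$$
\end{Lemma}
\begin{proof}
By Lemma \ref{lem:hoffman}, there is an $\Omega$-independent tuple $(x^0,x^1,\ldots,x^q)$. Fix $\delta>0$ smaller than its margin, and for $i\in[q]$ put
$$Q:=\conv\{x^1,\ldots,x^q\}+\delta\B,\qquad Q_i:=\conv\{x^j\mid j\in[q]\setminus\{i\}\}+\delta\B.$$
The set $W:=\Omega\cap\bigcap_{i=1}^q\conv(\{x^0\}\cup Q_i)$ is compact and contains $x^0$. By the choice of $\delta$, it is disjoint from $Q$. Let $\bar x$ minimize $\dist(\cdot,Q)$ over $W$, and put $P_i:=\conv(\{\bar x\}\cup Q_i)$. Then, $\dist(\bar x,Q)>0$ and $\Omega\cap\bigcap_iP_i\subseteq W$.

Every $x\in P_i\setminus\{\bar x\}$ has the form $\lambda\bar x+(1-\lambda)w$ with $w\in Q$ and $\lambda\in[0,1)$. Therefore, $\dist(x,Q)<\dist(\bar x,Q)$. By the choice of $\bar x$, it follows that $\Omega\cap\bigcap_iP_i=\{\bar x\}$. Moreover, $\bar x$ is the unique maximizer of a convex function over $P_i$, so $\bar x\notin\Int P_i$. On the other hand, $x^j\in\Int P_i$ for $j\in[q]\setminus\{i\}$.

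Let $g_i+1$ be the Minkowski functional of $P_i$, centered at one of its interior points. Then, $g_i$ is finite and convex, $\{g_i\leq0\}=P_i$, and $\{g_i<0\}=\Int P_i$. All assertions follow.
\end{proof}

\begin{Lemma}\label{lem:data2}
Let $2\leq q\leq\hat h(\Omega)$. Then, there is an $\Omega$-independent $q$-tuple whose convex hull does not contain $\Omega$.
\end{Lemma}
\begin{proof}
Suppose not. In an independent tuple $(x^1,\ldots,x^q)$, the point $x^i$ lies outside $Q_i:=\conv\{x^j\mid j\neq i\}$, because it lies in every other $Q_j$. Hence, the entries of every independent $q$-tuple are exactly the vertices of the polytope $\conv\Omega$.

Fix such a tuple, which exists by Lemma \ref{lem:hoffman}. The sets $R_i:=(\conv\Omega)\setminus\{x^i\}$ are convex and contain $Q_i$. Consider the increasing sequence of sets
$$W_k:=\Omega\cap\bigcap_{i\leq k}R_i\cap\bigcap_{i>k}Q_i,\qquad k=0,\ldots,q.$$
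We have $W_0=\emptyset$, while $W_q=\Omega\setminus\{x^1,\ldots,x^q\}\neq\emptyset$ because $q<|\Omega|$. Let $k$ be the first index with $W_k\neq\emptyset$, and replace $x^k$ by a point $w\in W_k$. In the new tuple, all entries other than the $i$-th lie in $R_i$ if $i<k$, and in $Q_i$ if $i\geq k$. Since $W_{k-1}=\emptyset$, the new tuple is independent. However, its entry $w\in W_q$ is not a vertex of $\conv\Omega$, a contradiction.
\end{proof}

Combining the upper and lower bounds gives our main theorem.

\begin{Theorem}\label{thm:main}
Let $m\geq2$, and fix $\Omega$, $K$ and $e$ as in Assumption \ref{ass}. The following equalities hold in $\N\cup\{+\infty\}$, where $F$ ranges over mappings satisfying that assumption:
\begin{enumerate}
\item\label{item:m1} Over the $K$-convex mappings, and also over the explicitly $K$-quasiconvex mappings,
$$\sup_Fp_0(F)=h(\Omega)-1.$$
\item\label{item:m2} Over the $K$-quasiconvex mappings, $\sup_Fp_0(F)=\hat h(\Omega)$.
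\item\label{item:m3} Over each of these three classes, $\sup_Fp_\varepsilon(F)=\hat h(\Omega)$ for every $\varepsilon>0$.
\end{enumerate}
If $\Omega$ is bounded, then \ref{item:m1} and \ref{item:m3} also hold over the mappings with a compact convex graph and $\Omega\subseteq\Int\dom F$.
\end{Theorem}
\begin{proof}
The upper bounds are those of Theorem \ref{thm:upper}. Since $p_\varepsilon(F)\geq1$, it remains to find, for each integer $q\geq2$ not exceeding the claimed value, a mapping in the smallest relevant class with $p_\varepsilon(F)\geq q$.

For \ref{item:m1}, apply Lemma \ref{lem:realize} with $\varepsilon=0$ to the data from Lemma \ref{lem:data1}.

For \ref{item:m2} and \ref{item:m3}, Lemma \ref{lem:data2} gives an independent tuple $(x^1,\ldots,x^q)$, with margin $\delta_0$ say, and a point $\bar x\in\Omega$ outside its convex hull. The convex functions
$$g_i(x):=\dist\big(x,\conv\{x^j\mid j\neq i\}\big)-\delta_0$$
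satisfy \eqref{eq:system}, so Lemma \ref{lem:realize} proves \ref{item:m3}. The functions $\min\{0,g_i\}$ are continuous, quasiconvex and nonpositive, and they also satisfy \eqref{eq:system}. Lemma \ref{lem:realize} with $\varepsilon=0$ then proves \ref{item:m2}.

The last assertion follows from Lemma \ref{lem:realize} \ref{item:r2}.
\end{proof}

For $\Omega=[0,1]^n$, the theorem gives a mapping with $p_0(F)=n$ that satisfies every hypothesis of \cite[Theorem 4.16]{EQR}. For $\Omega=\Z^k\times\R^l$, it shows that Corollary \ref{cor:cases} (ii) is sharp. The case $m=1$ is trivial: each $F(x)$ has a least element, and $p_\varepsilon(F)=1$.

If $h(\Omega)=+\infty$, the theorem says that no single $p$ serves all $K$-convex mappings. The next example shows that (wFDVP) can even fail for one fixed mapping with a convex graph.

\begin{Example}
Let $K=\R^2_+$. For $(c,r)\in\R^2\times\R$, let $F(c,r):=\{y\in\R^2\mid\|y-c\|\leq r\}$. Put $\bar x:=(0,1)\in\R^2\times\R$ and
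$$\Omega:=\{\bar x\}\cup\{(c,2)\mid c\in\R^2_+,\;\|c\|=1\}.$$
Then, $\gph F$ is convex and $\Omega$ is a compact subset of $\Int\dom F$. For $(c,2)\in\Omega$, the point $-c\in F(\bar x)=\B$ minimizes $c^\top y$ over $F(c,2)$, while all other points of $\B$ are interior to $F(c,2)$. Hence, $\B\setminus(F(c,2)+\Int K)=\{-c\}$. It follows that $\bar x\in\wargmin\SP$. However, every finite subset of $\B$ misses one of the points $-c$, so $\bar x\notin\wargmin_x\VP{p}$ for all $p\in\N$.
\end{Example}

\section{Minimal Solutions}\label{section:minimal}

We turn to the sets $\argmin_x\VP{p}$ for convex problems. They need not exhaust $\argmin^{\mathrm{II}}\SP$. The following example shows this by adapting the idea of \cite[Example 4.8]{EQR} to a convex graph.

\begin{Example}
Let $K=\R^2_+$, $\Omega=[0,1]^2$, and
$$F(s,t):=\{y\in[0,1]^2\mid y_1+y_2\geq1-s,\;y_1+2y_2\geq1\}+t\,(1,-2).$$
The graph of $F$ is a polyhedron, and $F(0,0)$ contains $(0,1)$ and $(1,0)$. For $t>0$ we have $(0,1)\notin F(s,t)+K$, and for all $s$ we have $(1,0)\notin F(s,0)+(K\setminus\{0\})$. Hence, $\bar x:=(0,0)$ is type-two minimal.

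Now let $\bar y^1,\ldots,\bar y^p\in F(\bar x)$. If all of them equal $(1,0)$, they are improved by $(1,-1)\in F(0,1)$. Otherwise, take $y^i:=(\bar y^i_1,(1-\bar y^i_1)/2)\in F(1,0)$. Then, $y^i\preceq_K\bar y^i$, with equality only if $\bar y^i=(1,0)$. Thus, $\bar x\notin\argmin_x\VP{p}$ for all $p\in\N$.
\end{Example}

Nevertheless, whatever the scheme finds for some $p$, it already finds for $p=d$. Lemma \ref{lem:key} does not apply here, because the sets $F(x)+(K\setminus\{0\})$ need not be open. We use Motzkin's theorem of the alternative instead \cite[Chapter 2]{Mangasarian}: if a system $M_1a<0$, $M_2a\leq0$, $M_3a=0$ has no solution, then $M_1^\top\alpha+M_2^\top\beta+M_3^\top\gamma=0$ for some $\alpha\geq0$ with $\alpha\neq0$, some $\beta\geq0$ and some $\gamma$. The last step of the proof passes to a weighted sum, as in the proof of \cite[Theorem 4.16]{EQR}.

\begin{Theorem}\label{thm:minimal}
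Let $\Omega$ be convex, $d=\dim\Omega$, and let $F$ be $K$-convex. Then,
$$\bigcup_{p\in\N}\argmin_x\VP{p}=\argmin_x\VP{d}.$$
For every such $\Omega$ and every $K$ with $m\geq2$, no smaller index than $d$ has this property for all $K$-convex mappings.
\end{Theorem}
\begin{proof}
The second assertion is trivial for $d=1$. For $d\geq2$, it follows from Lemma \ref{lem:data1} with $q=d$ and Lemma \ref{lem:realize}, since minimal solutions of $\VP{d-1}$ are weakly minimal.

For the first assertion, let $\bar x$ belong to the union, and let $p$ be the smallest index with $\bar x\in\argmin_x\VP{p}$. By Proposition \ref{prop:known}, it suffices to show that $p\leq d$. Suppose that $p\geq d+1$. We may assume that $\bar x=0$ and $n=d$. Let $(0,\bar y^1,\ldots,\bar y^p)$ be minimal for $\VP{p}$, and put
$$D_i:=\{x\in\Omega\mid\bar y^i\in F(x)+K\},\qquad C_i:=\{x\in\Omega\mid\bar y^i\in F(x)+(K\setminus\{0\})\}.$$
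The sets $D_i$ are convex and contain $0$. Since $F$ is $K$-convex and $K$ is pointed, we also have:
\begin{itemize}
\item[$(*)$] A convex combination of points of $D_i$ that gives positive weight to a point of $C_i$ belongs to $C_i$.
\end{itemize}
Minimality for $\VP{p}$ means that
\begin{equation}\label{eq:minimal}
\bigcap_{i=1}^pD_i\cap\bigcup_{i=1}^pC_i=\emptyset.
\end{equation}
In particular, $0\notin C_i$ for all $i$. By the choice of $p$, for each nonempty proper subset $I$ of $[p]$ there is a point $z^I\in\bigcap_{i\in I}D_i\cap\bigcup_{i\in I}C_i$. Let $Z$ be the finite set of these points, and define the convex sets
$$A_i:=\{a\in\R^d\mid a^\top z\leq0\textrm{ for }z\in Z\cap D_i,\;\;a^\top z<0\textrm{ for }z\in Z\cap C_i\}.$$

\emph{Step 1: There are $a^i\in A_i$ with $\sum_{i=1}^pa^i=0$.}
Otherwise, Motzkin's theorem gives $w\in\R^d$ and numbers $\alpha_{i,z}\geq0$ with
$$\forall\;i\in[p]:\quad\sum_{z\in Z\cap D_i}\alpha_{i,z}z=w,$$
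where $\alpha_{j,z}>0$ for some $j$ and some $z\in C_j$. After scaling, $\sum_z\alpha_{i,z}\leq1$ for all $i$. We put the remaining weight on $0\in D_i$. Then, $w\in D_i$ for all $i$, and $w\in C_j$ by $(*)$. This contradicts \eqref{eq:minimal}.

\emph{Step 2: Every $(b^1,\ldots,b^p)\in\prod_iA_i$ satisfies $0\in\Int\conv\{b^1,\ldots,b^p\}$.}
Let $S$ be the set of tuples in $\prod_iA_i$ with $0\in\conv\{b^1,\ldots,b^p\}$. It is relatively closed, and it is nonempty by Step 1. For a tuple in $S$, Carath\'eodory's theorem gives $0=\sum_{i\in I}\mu_ib^i$ with $I\neq\emptyset$, all $\mu_i>0$, and $(b^i)_{i\in I}$ affinely independent. If $I\neq[p]$, multiplication by $z^I$ yields $0<0$. Hence, $I=[p]$. It follows that $p=d+1$ and that $0$ is interior to the simplex with vertices $b^1,\ldots,b^p$. This persists under small perturbations of the vertices, so $S$ is also relatively open. Since $\prod_iA_i$ is convex, it equals $S$, and the claim follows.

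\emph{Step 3: For every $u\in\R^d\setminus\{0\}$, there are $i\in[p]$ and $\gamma>0$ with $\gamma u\in C_i$.}
By Step 2, there is an index $i$ such that no $b\in A_i$ satisfies $b^\top u\geq0$. Motzkin's theorem gives $\gamma u=\sum_{z\in Z\cap D_i}\alpha_zz$ with $\gamma\geq0$, all $\alpha_z\geq0$, and $\alpha_z>0$ for some $z\in C_i$. We scale so that $\sum_z\alpha_z=1$. Then, $\gamma u\in C_i$ by $(*)$, and $\gamma>0$ since $0\notin C_i$.

\emph{Step 4: Construction of a minimal solution with at most $d$ slack vectors.}
Step 3 and the convexity of $\Omega$ imply $0\in\Int\Omega$. For $v\in\Int K^*$, the function $\varphi_v$ from \eqref{eq:phi} is finite and convex on $\Omega$. Its subdifferential
$$G_v:=\{a\in\R^d\mid\forall\;x\in\Omega:\;a^\top x\leq\varphi_v(x)-\varphi_v(0)\}$$
is therefore nonempty and convex. Since $\varphi_v(x)$ is continuous in $v$, the mapping $v\mapsto G_v$ has a closed graph over $\Int K^*$. Testing with small positive and negative multiples of the unit vectors shows that it is locally bounded. Hence, it is upper semicontinuous. Let $G$ be the union of the sets $G_v$, $v\in\Int K^*$.

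We claim that $0\in\conv G$. If not, there is $u\neq0$ with $a^\top u\geq0$ for all $a\in G$. By Step 3, we may assume that $u\in C_i$ for some $i$. Choose $y\in F(u)$ with $\bar y^i\in y+(K\setminus\{0\})$. Since $0\notin C_i$, the point $y$ lies outside the closed convex set $F(0)+K$. Strict separation gives $v\in K^*$ with $v^\top y<\varphi_v(0)$, and by continuity we may take $v\in\Int K^*$. Any $a\in G_v$ then satisfies $a^\top u\leq\varphi_v(u)-\varphi_v(0)<0$, a contradiction.

By Lemma \ref{lem:bunt}, we can write $0=\sum_{k=1}^q\nu_ka^k$ with $q\leq d$, $\nu_k>0$, $v^k\in\Int K^*$ and $a^k\in G_{v^k}$. Choose $\hat y^k\in F(0)$ with $(v^k)^\top\hat y^k=\varphi_{v^k}(0)$. Every feasible point $(x,y^1,\ldots,y^q)$ of $\VP{q}$ satisfies
$$\sum_{k=1}^q\nu_k(v^k)^\top(y^k-\hat y^k)\geq\sum_{k=1}^q\nu_k\big(\varphi_{v^k}(x)-\varphi_{v^k}(0)\big)\geq\sum_{k=1}^q\nu_k(a^k)^\top x=0.$$
As all $\nu_kv^k$ lie in $\Int K^*$, the point $(0,\hat y^1,\ldots,\hat y^q)$ is minimal for $\VP{q}$. Since $q<p$, this contradicts the choice of $p$.
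\end{proof}

\begin{Corollary}
Let $\Omega$ be convex and let $F$ be $K$-convex.
\begin{enumerate}
\item If $\bar x\in\argmin^{\mathrm I}\SP$ and $F(\bar x)$ is a polytope, then $\bar x\in\argmin_x\VP{d}$, whatever the number of vertices.
\item If $\Omega$ is compact, $F(\Omega)$ is bounded and $\gph F$ is closed, then for every $x\in\Omega$ there is $\bar x\in\cl\argmin_x\VP{d}$ with $F(x)\subseteq F(\bar x)+K$.
\end{enumerate}
\end{Corollary}
\begin{proof}
(i) Below each of the $r$ vertices of $F(\bar x)$, choose a point $\bar y^i\in\Min(F(\bar x),K)$. Let $x\in\Omega$ satisfy $\bar y^i\in F(x)+K$ for all $i\in[r]$. By convexity, $F(\bar x)\subseteq F(x)+K$, and hence $F(x)\subseteq F(\bar x)+K$. The minimality of $\bar y^i$ then gives $\bar y^i\notin F(x)+(K\setminus\{0\})$ for all $i$. Thus, $\bar x\in\argmin_x\VP{r}$, and Theorem \ref{thm:minimal} applies.

(ii) Under these hypotheses, \cite[Theorem 3.9]{EQR} provides such a point $\bar x$ in the closure of $\bigcup_{p\in\N}\argmin_x\VP{p}$. Theorem \ref{thm:minimal} identifies this union.
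\end{proof}

\section{Conclusions}\label{section:conclusions}

For cone-convex and cone-quasiconvex mappings with $m\geq2$, the worst-case number of slack vectors in the scheme of \cite{EQR} depends only on the feasible set, and we have determined it exactly. For convex problems in $n$ variables, a single multiobjective problem with $nm$ objectives recovers all weakly minimal solutions, together with all minimal solutions that the scheme can reach. Two questions remain open. We do not know whether Theorem \ref{thm:minimal} extends to nonconvex feasible sets with $h(\Omega)-1$ in place of $d$. We also do not know whether every closed set with infinite Helly number admits a single $K$-convex mapping for which (wFDVP) fails.

\end{document}
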